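# The Gomory-Chvátal rank of relaxations of random 0/1-polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

For $S\subseteq\{0,1\}^n$ let $R(S)$ be the largest Gomory-Chvátal rank of a rational polytope $P\subseteq[0,1]^n$ whose set of integer points is $S$. We prove that $R(S)=\Theta(n^{1/3})$ for almost all $S$. More generally, fix $\epsilon>0$ and put each vertex into $S$ independently with probability $p$, where $2^{-(1-\epsilon)n}\le p\le 1/2$. Then with high probability $R(S)$ equals $\min\{(n/p)^{1/3},\,n\sqrt{\log(1/p)}\}$ up to a power of $\log n$. We also prove that a rational polytope in the cube that misses $M$ vertices has rank $O(M^{1/3})$, which is tight for $M\le n^3$.

## 1 Introduction

The rank of a polytope $P$ is the number of rounds of Gomory-Chvátal cuts that turn $P$ into its integer hull $P_I$. For $P\subseteq[0,1]^n$ the worst case is now known up to a constant factor. Eisenbrand and Schulz [8] proved the upper bound $O(n^2\log n)$ and showed that the rank can exceed $n$. Pokutta and Stauffer [13] gave examples of rank $(1+1/e-o(1))n$, and Kizilkale [10] gave examples of rank $7n/6-O(1)$ whose integer points lie on a hyperplane. Rothvoß and Sanità [14] reached $\Omega(n^2)$, and Del Pia [7] recently proved the matching bound $O(n^2)$.

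The construction in [10] starts from a set $S$ of vertices and *expands* it, by cutting a small simplex off the cube at every other vertex. It is observed there that the expansion has the largest rank among the polytopes in the cube with integer points $S$. This largest rank $R(S)$ is an invariant of the 0/1-polytope $\mathrm{conv}(S)$, and the results above determine the order of its maximum. Cornuéjols and Lee [6] and Benchetrit, Fiorini, Huynh and Weltge [2] gave conditions under which $R(S)$ is bounded. To our knowledge its typical value has not been determined, although the facets [1] and graphs [9] of random 0/1-polytopes have been studied.

In this paper we find the typical value, and its dependence on the density of $S$.

* If every halfspace that avoids $S$ contains at most $M$ vertices, then $R(S)=O(M^{1/3})$, whatever the dimension. This is tight for $M\le n^3$ (Theorem 1).
* For almost all $S$ we have $R(S)=\Theta(n^{1/3})$, and the largest facet coefficient of $\mathrm{conv}(S)$ is $2^{\Theta(n^{1/3})}$ (Theorem 2).
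* For a random $S$ of density $p\in[2^{-(1-\epsilon)n},1/2]$, with $\epsilon>0$ fixed, with high probability
$$R(S)=\min\Big\{(n/p)^{1/3},\ n\sqrt{\log(1/p)}\Big\}$$
up to a power of $\log n$ (Theorem 3).

So, logarithms aside, the rank grows from $n^{1/3}$ to $n$ as the density falls to $n^{-2}$. It then grows much more slowly, to $n^{3/2}$ at exponentially small density. Our simplest construction also answers an open question of [2] on sets of notch 4, 5 and 6 (Section 4.3).

## 2 Preliminaries

All polytopes are rational, $\log$ has base 2, $\mathbf 1$ is the all-ones vector, and $e_i$ is a unit vector. The *weight* of a vertex of the cube is its number of ones. The closure of $P$ is
$$P'=\bigcap_{v\in\mathbb Z^n}\Big\{x: vx\le\big\lfloor\max_{y\in P}vy\big\rfloor\Big\},$$
and $P^{(t)}$ is the $t$-th closure. The *depth* of an inequality is the least $t$ for which it holds on $P^{(t)}$. Every face $F$ of $P$ satisfies $F^{(t)}=P^{(t)}\cap F$ [16, Chapter 23]. A polytope in $[0,1]^n$ with no integer point has rank at most $n$ [3], so in upper bounds we assume $S\ne\emptyset$.

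The expansion of $S$ is
$$Q_S=\{x\in[0,1]^n:\ \|x-y\|_1\ge 1/2\ \text{ for all } y\in\{0,1\}^n\setminus S\}.$$
All our lower bounds are proved for $Q_S$. If $F$ is a face of the cube, then $Q_S\cap F$ is the expansion of $S\cap F$ inside $F$, so it suffices to prove a lower bound on one face.

Call $cx\ge\delta$ *reduced* if $c\ge0$ is an integer vector with greatest common divisor 1, $\delta\ge1$, and $n$ linearly independent vertices satisfy $cx=\delta$.

**Lemma 1** (cf. [2]). *Within the cube, $\mathrm{conv}(S)$ is defined by inequalities each of which is reduced after replacing some variables $x_i$ by $1-x_i$. A reduced inequality has $c_i\le\delta\le n!$ for all $i$.*

*Proof.* Add vertices to $S$ one at a time, each outside the current affine hull. This makes $\mathrm{conv}(S)$ a face of a full-dimensional 0/1-polytope, so it is defined by inequalities whose hyperplanes are spanned by vertices. After reflections $c\ge0$, and inequalities with $\delta\le0$ hold on the whole cube.

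If $X$ is the matrix of the $n$ tight vertices, then $(\det X)c=\delta\,\mathrm{adj}(X)\mathbf 1$, so $\delta$ divides $\det X$. Since $X$ has no zero column, $c_i\le\delta$. □

Our tool for upper bounds adapts the face-by-face scaling argument of [8]. Let $P\subseteq[0,1]^n$ have integer points $S$. For $J\subseteq[n]$ let $F_J$ be the face of the cube on which $x_i=1$ for all $i\in J$. Fix $c\in\mathbb R^n$, $\delta\in\mathbb R$ and $s\le n$ such that $cx\ge\delta$ holds on $S$, and on $P\cap F_J$ whenever $|J|=s$. For $s=n$ the second condition follows from the first. Put
$$Z_t=\bigcup_{|J|\le s}\big(P^{(3t+s-|J|)}\cap F_J\big),\qquad \gamma_t=\max_{x\in Z_t}\max\{\delta-cx,0\}.$$
The sets $Z_t$ decrease, and $Z_t\supseteq P^{(3t+s)}$. We say that a multiplier $\theta>0$ has *error $r$ at time $t$* if some $v\in\mathbb Z^n$ satisfies, for all $x\in Z_t$,
$$vx\ge\theta\min\{cx,\delta\}-r,\qquad\text{and}\qquad vx\le\theta cx+r\ \text{ if } cx<\delta. \tag{1}$$

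**Lemma 2.** *If $\theta$ has error $r\ge0$ at time $t$, then $\gamma_{t'}\le 2r/\theta$ for all $t'\ge t+\theta\gamma_t$.*

*Proof.* Let $\beta=\theta\delta-r$. By (1), $vx\ge\beta-\theta\gamma_t$ on $Z_t$, and it suffices to prove $vx\ge\beta$ on $Z_{t'}$. We show that if $\tau\ge t$ and $vx\ge b$ on $Z_\tau$, then $vx\ge\min\{b+1,\beta\}$ on $Z_{\tau+1}$.

Write $P_J^i=P^{(3\tau+s-|J|+i)}\cap F_J$. Then $vx\ge\lceil b\rceil$ on $P^1_J$, so we may assume $\lceil b\rceil<\beta$. Consider the face $G_J=P_J^1\cap\{vx=\lceil b\rceil\}$. By (1) it has no integer point, and it is empty when $|J|=s$.

We claim that $G_J'=\emptyset$, by downward induction on $|J|$. For $|J|<s$ and $i\notin J$ we have $G_J\cap\{x_i=1\}=G'_{J\cup\{i\}}=\emptyset$. Hence $x_i=0$ on $G_J'$ for all $i\notin J$. Thus $G_J'$ can only contain an integer point, and the claim follows.

Therefore $vx>\lceil b\rceil$ on $P_J^2$, and $vx\ge\lceil b\rceil+1$ on $P_J^3$. □

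**Lemma 3.** *Let $cx\ge\delta$ be reduced. Suppose that for every integer $j$ with $-\lceil\log\delta\rceil\le j<0$, some $\theta_j\in[2^j,2^{j+2}]$ has error $r_j$ at time $t_0$. Then the depth of $cx\ge\delta$ is at most $s+3t_0+O\big(1+\sum_j(1+r_j)\big)$.*

*Proof.* Apply Lemma 2 to the $\theta_j$ in increasing order of $j$, and finally to $\theta=1$, which has error 0. The first application takes at most 4 steps, since $\gamma_{t_0}\le\delta$. Each multiplier is at most 8 times the preceding one, so the application after that of $\theta_j$ takes at most $\lceil16r_j\rceil$ steps. At the end $\gamma_t=0$. □

For lower bounds we follow points along segments towards the integer hull, as in [5], [10, Lemma 7] and [14]. Let $T\subseteq S$, and let $y$ be a convex combination of the points of $T$ with all coefficients at least $\pi>0$. For $v\in\mathbb Z^n$, the *deficit* of $x\in T$ is $\max_{x'\in T}vx'-vx$. The weighted average of the deficits is
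$$N(v)=\max_{x\in T}vx-vy.$$
Let $U$ be a set of vectors of the form $\pm e_i$ or $e_i-e_j$, involving only coordinates that are not constant on $T$. Put $\omega(v)=\max_{u\in U}vu$.

**Lemma 4.** *Suppose that $y+\varepsilon U\not\subseteq\mathrm{conv}(S)$ for every $\varepsilon>0$. Let $r>0$ and $1\le H_0\le H/2$, and suppose that $N(v)\ge r$ for all $v\in\mathbb Z^n$ with $H_0\le\omega(v)\le H$. Then*
$$\mathrm{rank}(Q_S)\ge r\ln\frac{\pi H}{4(r+1)H_0}.$$

*Proof.* Let $\varepsilon_0=\pi/(4H_0)$. The coordinates of $y$ involved in $U$ lie in $[\pi,1-\pi]$, and $y$ has $\ell_1$-distance at least 1 from every vertex outside $S$. So $y+\varepsilon_0U\subseteq Q_S$.

Suppose $y+\varepsilon U\subseteq Q_S^{(t)}$ with $(r+1)/H\le\varepsilon\le\varepsilon_0$, and let $\varepsilon'=\varepsilon r/(r+1)$. The cut with normal $v$ has right-hand side at least $vy+\max\{N(v),\varepsilon\omega-1\}$, where $\omega=\omega(v)$. We check that this maximum is at least $\varepsilon'\omega$, which is clear for $\omega\le0$.

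* If $0<\omega<H_0$, a positive integer multiple of $v$ satisfies the hypothesis. So $N(v)>0$, and hence $N(v)\ge\pi\ge\varepsilon\omega$.
* If $H_0\le\omega\le H$, the maximum is at least $\frac1{r+1}\,r+\frac r{r+1}(\varepsilon\omega-1)=\varepsilon'\omega$.
* If $\omega>H$, then $\varepsilon\omega\ge r+1$, so $\varepsilon\omega-1\ge\varepsilon'\omega$.

Thus $y+\varepsilon'U\subseteq Q_S^{(t+1)}$. The bound follows from $\ln(\varepsilon/\varepsilon')\le1/r$. □

## 3 Polytopes that miss few vertices

### 3.1 Definition of holes and of $T_L$

A *threshold set* is a set of the form $\{x\in\{0,1\}^n:cx<\delta\}$. A *hole* of $S$ is a threshold set disjoint from $S$.

Suppose that $c\ge0$, $\delta>0$, and the threshold set has at most $M$ points. The set is closed downwards, so its points have weight at most $\log M$. Call coordinate $i$ *light* if $c_i<\delta/7$. Any seven light coordinates form a point of the set, so the number $q$ of light coordinates satisfies
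$$q=O(M^{1/7}). \tag{2}$$

For the lower bound we use $4L+2$ coordinates, named $u_0,u_1$ and $a_j,a_j',g_j,h_j$ for $1\le j\le L$, with the convention $a_0=a_L$. Given bits $b_1,\dots,b_L$, let $T_L$ consist of the incidence vectors of the triples
$$\{a_j,g_j,u_0\},\quad\{a_j',g_j,u_0\},\quad\{a_j,a_j',h_j\},\quad\{a_{j-1},h_j,u_{b_j}\}\qquad(1\le j\le L). \tag{3}$$
A halving recursion is used in [2] to obtain large coefficients. The bits $b_j$ will force every small nontrivial integer approximation of our recursion to have total error $\Omega(L)$.

### 3.2 Analysis

The exponent $1/3$ comes from the next lemma. Equations with two terms cannot by themselves produce exponentially large coefficients, while equations with three terms force large holes.

**Lemma 5.** *If $cx\ge\delta$ is reduced and is violated by at most $M$ vertices, then $\log\delta=O(M^{1/3})$.*

*Proof.* Let $\alpha_1<\dots<\alpha_d$ be the distinct positive entries of $c$. The *profile* of a vertex is the vector in $\mathbb Z^d$ whose $j$-th entry counts its ones in coordinates with $c_i=\alpha_j$. The profiles of the tight vertices span $\mathbb R^d$. Let $X$ have $d$ independent ones as its rows. Then $X\alpha=\delta\mathbf 1$, so $(\det X)\alpha=\delta\,\mathrm{adj}(X)\mathbf 1$.

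Let $\kappa$ be the corank of $X$ modulo 2. If $\kappa\ge1$, every entry of $\mathrm{adj}(X)$ is divisible by $2^{\kappa-1}$. Since $\gcd(\alpha)=1$, in all cases
$$\delta\le2^{1-\kappa}|\det X|. \tag{4}$$

Write a row of $X$ as $e_{r_1}+e_{r_2}+\cdots$ with $r_1\ge r_2\ge\cdots$. Its *head* is the sum of the first two terms, or its only term. The remaining terms form its *tail*.

Suppose $r_3\ge i$, and fix one coordinate for each value $\alpha_j$. If $i\ge4$, every triple of indices $j_1<j_2\le i/2<j_3<r_1$ gives a violating vertex, so $r_1i^2=O(M)$. If $i\le3$, the origin and the singletons with index below $r_1$ give the same bound. So there is an integer $\ell=\Theta(M^{1/3})$ such that
$$r_3\ge i\quad\Longrightarrow\quad r_1\le\ell^3/i^2 .$$
In particular all tails lie in the first $\ell$ columns. Since the rows are independent, at most $\ell^3/i^2$ of them have $r_3\ge i$.

For $i\le\ell$, a row has $O(\ell/i)$ terms of index at least $i$. Indeed, if $i>q$ it has at most 7 such terms. If $i\le q$, we use (2) and the fact that a row has at most $\log(M+1)$ terms in all.

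Let $n_j$ be the number of tail terms equal to $e_j$, over all rows. We have shown that $\sum_{i\le j<2i}n_j=O\big(i(\ell/i)^4\big)$. By concavity,
$$\sum_{j\le\ell}\log(1+n_j)\le\sum_{i=1,2,4,\ldots\le\ell}i\log\big(1+O((\ell/i)^4)\big)=O(\ell).$$

Now expand $\det X$ by linearity in the rows, as a sum of determinants $\det Y$ in which every row is replaced by its head or by one term of its tail. In a nonzero summand the chosen tail terms lie in distinct columns. So there are at most $\prod_j(1+n_j)=2^{O(\ell)}$ nonzero summands. Moreover, such a $Y$ differs from $X$ only in the first $\ell$ columns and in at most $\ell$ rows. Its corank modulo 2 is therefore at most $\kappa+2\ell$.

Each row of $Y$ is a sum of one or two unit vectors, so $Y$ is the incidence matrix of a multigraph with loops and half-edges. As $Y$ is nonsingular, each component is a tree with one additional row, and has determinant $\pm1$ or $\pm2$. Each component of determinant $\pm2$ contributes to the corank modulo 2. Hence $|\det Y|\le2^{\kappa+2\ell}$, and (4) completes the proof. □

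To avoid losing a logarithm in the depth we use simultaneous approximation. Rothvoß and Sanità suggested that it could improve rank bounds; see the account in [7].

**Lemma 6.** *A reduced inequality that is valid for $S$ and is violated by at most $M$ vertices has depth $O(M^{1/3})$ for every $P\subseteq[0,1]^n$ with integer points $S$.*

*Proof.* Let $s$ be one more than the largest weight of a violating vertex. Then $s\le\min\{n,1+\log M\}$, and $cx\ge\delta$ on $F_J$ whenever $|J|=s$.

Given $\theta$, let $v\ge0$ be a nearest integer vector to $\theta c$. For $x\in[0,1]^n$ with $cx\le\delta$, the coordinates that are not light sum to at most 7. So
$$|(v-\theta c)x|\le r(\theta):=\frac72+\sum_{i\text{ light}}\mathrm{dist}(\theta c_i,\mathbb Z).$$
If $cx>\delta$, applying this to $(\delta/cx)x$ gives $vx\ge\theta\delta-r(\theta)$. Thus $\theta$ has error $r(\theta)$ at time 0.

Call $j\in\mathbb Z$ *bad* if $r(\theta)>9/2$ for all $\theta\in[2^j,2^{j+2}]$. This requires $q\ge3$. Let $I$ be a finite set of bad integers of equal parity, and consider the subset sums $\theta$ of the numbers $2^{j+1}$, $j\in I$. Two of these sums differ by a number in $[2^j,2^{j+2}]$ for some $j\in I$. So the points $(\theta c_i\bmod1)_{i\text{ light}}$ lie in distinct cells of the grid of side $1/q$, and $2^{|I|}\le q^q$.

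Hence there are $O(q\log q)$ bad integers, and each contributes an error $O(q)$. By (2), their total contribution is $O(M^{2/7}\log M)$. Lemmas 3 and 5 now give depth $O(M^{1/3})$. □

**Lemma 7.** *For all large $L$ the bits $b_j$ can be chosen so that the following holds. If the points of weight at most 3 in $S\subseteq\{0,1\}^{4L+2}$ are exactly those of $T_L$, then $\mathrm{rank}(Q_S)=\Omega(L)$. Moreover, every finite integer description of $\mathrm{conv}(S)$ has a coefficient of absolute value at least $2^{L/5-1}$.*

*Proof.* Put $H=2^{L/5}$, and choose $b=\sum_j2^{j-1}b_j$ uniformly from $\{0,\dots,2^L-2\}$. At most $(41e)^{L/20}\le2^{L/2}$ vectors $\rho\in\mathbb Z^L$ have $\|\rho\|_1\le L/20$. For an integer $w\in[1,H]$, the product $wb$ takes each value modulo $2^L-1$ with probability at most $H/(2^L-1)$. Since $H^22^{L/2}<2^L-1$, we can fix $b$ such that
$$wb+\sum_j2^{j-1}\rho_j\not\equiv0\pmod{2^L-1}\qquad\text{for all such }w\text{ and }\rho. \tag{5}$$

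Let $y$ be the centroid of $T_L$, and let $U=\{u\}$ with $u=e_{u_1}-e_{u_0}$. We denote the entries of a vector $v$ by the names of the coordinates.

Let $v$ be integral with $w=vu\in[1,H]$. Subtracting a multiple of $\mathbf 1$ changes neither $w$ nor the deficits, so assume $u_0=0$. The alternating sum of the values of $v$ on the four triples (3) is $\rho_j=2a_j-a_{j-1}-b_jw$. Hence $|\rho_j|$ is at most the sum of their four deficits, and $\|\rho\|_1\le4LN(v)$. Also $wb+\sum_j2^{j-1}\rho_j=(2^L-1)a_L$. By (5), $N(v)\ge1/80$.

Next, take $u_0=0$ and $u_1=1$, and solve the nonsingular system $2a_j=a_{j-1}+b_j$ over $\mathbb Q$. Put $a_j'=a_j$, $g_j=-a_j$ and $h_j=-2a_j$. This linear form vanishes on $T_L$ but not on $u$, so $y+\varepsilon u\notin\mathrm{conv}(T_L)$ for $\varepsilon>0$. This point has coordinate sum 3, and $\mathrm{conv}(T_L)$ is the face of $\mathrm{conv}(S)$ with coordinate sum 3. So $y+\varepsilon u\notin\mathrm{conv}(S)$.

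Lemma 4, with $H_0=1$ and $\pi=1/(4L)$, gives the rank bound. Finally, every finite description contains an inequality $vx\le\beta$ that is tight at $y$ and has $vu>0$. It has $N(v)=0$, so $vu>H$. □

**Theorem 1.** *If every hole of $S$ has at most $M$ points, and in particular if $S$ misses at most $M$ vertices, then $R(S)=O(M^{1/3})$. For $1\le M\le n^3$, some $S\subseteq\{0,1\}^n$ missing at most $M$ vertices has $R(S)=\Omega(M^{1/3})$.*

*Proof.* Lemmas 1 and 6 give the upper bound. For the lower bound, a single missing vertex suffices when $M$ is bounded. Otherwise let $L=\lfloor M^{1/3}/10\rfloor$. In one face of dimension $4L+2$, delete the vertices of weight at most 3 outside $T_L$, and apply Lemma 7. □

## 4 Random polytopes

### 4.1 Definition of $S$

From now on each vertex belongs to $S$ independently with probability $p$, and $k=\log(1/p)$. *With high probability* means with probability tending to 1 as $n\to\infty$. We assume throughout that $n$ is large.

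The cube has $2^{n-m}$ disjoint faces of dimension $m$, and their intersections with $S$ are independent. So an event whose probability on one face is much larger than $2^{m-n}$ occurs on some face with high probability.

### 4.2 Analysis

We begin with the upper bounds.

**Lemma 8.** *With high probability the following hold.*

*(i) Every hole has at most $n^2/p$ points. Every threshold set with at most $(n+1)n^2/p$ points contains at most $12n^3$ points of $S$.*

*(ii) If $p\ge n^{-3}$, every hole has $O((n/p)\log(2/p))$ points.*

*Proof.* By Chow's theorem [4], a threshold set is determined by its size and the sum of its points. So there are at most $(2^n+1)^{n+1}=o(e^{n^2})$ threshold sets. A given set of size $M$ is a hole with probability at most $e^{-pM}$. This and Chernoff's bound prove (i).

For (ii) we count the threshold sets of size $M\ge n$ more carefully. There are at most $4^n$ choices of reflections and light coordinates. In the sum of the points, each light entry is at most $M$, and the other entries add up to at most $7M$. By (2), the number of sets is at most
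$$4^n(M+1)^{O(M^{1/7})}\binom{7M+n}{n}=\exp O\big(n\log(2M/n)+M^{1/7}\log M\big).$$
Let $M\ge C(n/p)\log(2/p)$ with $C$ a large constant. Since $p\ge n^{-3}$, we have $pM\ge M^{1/4}$, and the count is at most $e^{pM/2}$. The sum of $e^{-pM/2}$ over these $M$ tends to 0. □

**Lemma 9.** *If $p\le1/2$, then with high probability $R(S)=O(n\sqrt k\log^2n)$.*

*Proof.* Assume Lemma 8(i). Let $P$ have integer points $S$, let $cx\ge\delta$ be reduced and valid for $S$, and define $Z_t$ with $s=n$.

First consider an arbitrary real objective $c'$, with right-hand side $\min_Sc'x$. By rounding, every multiplier has error $n/2$. Lemma 2 with $\theta=2n/\gamma_t$ gives $\gamma_{t+2n}\le\gamma_t/2$. So at time $t_0=2n\lceil3\log n\rceil$ the gap is at most $n^{-3}\|c'\|_1$ for every $c'$. By separation,
$$Z_{t_0}\subseteq\mathrm{conv}(S)+n^{-3}[-1,1]^n. \tag{6}$$

Let $B$ be the threshold set defined by $cx<(1+1/n)\delta$. Each point of $B$ lies in the hole $\{cx<\delta\}$, or enters it when its one with the largest coefficient is removed. So $|B|\le(n+1)n^2/p$. Hence $|B\cap S|\le12n^3$, and the points of $B$ have weight $O(k+\log n)$.

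Given $\theta$, round the entries of $\theta c$ up or down independently and without bias. By Hoeffding's inequality, some outcome $v$ satisfies $|(v-\theta c)x|\le r$ on $B\cap S$, where $r=O(\sqrt k\log n)$. On $S\setminus B$ we have $|(v-\theta c)x|\le n\le n^2(cx-\delta)/\delta$. By convexity, (6) and $c_i\le\delta$,
$$|(v-\theta c)x|\le r+2+n^2(cx-\delta)/\delta\qquad\text{for all }x\in Z_{t_0}.$$
So every $\theta\ge n^2/\delta$ has error $r+2$ at time $t_0$.

Apply Lemma 3 with $\theta_j=2^j$. There are $O(n\log n)$ multipliers, by Lemma 1. Only $O(\log n)$ of them are below $n^2/\delta$, and these have error $n/2$. □

The lower bounds use three kinds of faces, according to the density.

**Lemma 10.** *If $p\le1/2$ and $k\le\log^6n$, then with high probability $R(S)=\Omega(\min\{(n/p)^{1/3},n/k\})$.*

*Proof.* Let $L$ be a small constant times this minimum, rounded down. A given face of dimension $4L+2\le n/4$ satisfies the hypothesis of Lemma 7 with probability at least $p^{4L}(1-p)^{(4L+3)^3}\ge2^{-n/2}$. □

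At lower densities a fixed configuration with nearly $n$ points is too unlikely to occur. We will instead start from one of very many matrices, and change only $O(\log n)$ entries in each row. Put $\nu=\lceil3\log n\rceil$ and $w=3\nu$. Split a square matrix whose order is divisible by $w$ into blocks of size $w\times w$. Its *band* consists of the blocks $(j,j)$ and $(j-1,j)$.

The next proof keeps a growing list of primes, an idea used by Nguyen and Wood [11]. It also uses Odlyzko's observation [12] that, over any field, an affine subspace of codimension $\nu$ contains at most a fraction $2^{-\nu}$ of the vertices of a cube.

**Lemma 11.** *Let $m\le n$ be a multiple of $w$, and let $X$ be a nonsingular $m\times m$ matrix with entries in $\{0,\pm1\}$. For each entry of the band, let two consecutive values in $\{0,\pm1\}$ be allowed, including the present one. Then some allowed choice gives a matrix $Y$ such that $|\det Y|\ge(4w)^{-2m}|\det X|$ and the group $\mathbb Z^m/Y\mathbb Z^m$ is generated by $w$ elements.*

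*Proof.* Let $A_j$ be the leading $jw\times jw$ submatrix of the current matrix, and let $E_j$ consist of the first $(j-1)w$ rows of $A_j$. In stage $j=1,\dots,m/w$ we first choose block $(j-1,j)$ row by row, if $j\ge2$. Then we choose block $(j,j)$ column by column.

There are at most $2m$ steps. Each chooses $w$ free entries of a *line*, that is, of a row of $E_j$ or a column of $A_j$. Let $V$ be the span of the preceding rows of $E_j$ or columns of $A_j$, respectively. Over a given field, call the step *open* if the unit vectors of the free positions have rank at least $\nu$ modulo $V$. It *fails* if it is open and the new line lies in $V$. Over any one field, at most a fraction $2^{-\nu}$ of the choices fail.

The determinant of the whole matrix is an affine function of the free entries. Let $D$ be its present absolute value. If some coefficient has absolute value at least $D/(2w)$, then at least half of the choices give absolute value at least $D/(4w)$. Otherwise all choices do. So we can avoid failure over any family of fewer than $2^{\nu-1}$ fields, while losing at most a factor $4w$.

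We avoid failure over $\mathbb Q$ and modulo all primes in a list, which is initially empty. Before each choice, we add the primes modulo which the preceding lines, with or without the free unit vectors, have smaller rank than over $\mathbb Q$. After the choice, we do the same for the preceding lines together with the new line.

Each of these three additions consists of divisors of a nonzero minor, which has absolute value at most $m!$. So the list never has more than $6m^2\log m<2^{\nu-1}-1$ members. A prime that is still unlisted after a step behaves in that step as $\mathbb Q$ does. Therefore at most one step fails modulo any given prime.

Fix a prime. Modulo this prime, let $t_j=(j-1)w-\mathrm{rank}\,E_j$ and $d_j=jw-\mathrm{rank}\,A_j$. Let $f_j\le1$ be the number of failures up to stage $j$. We show by induction that $t_j\le f_j$ and $d_j\le\nu+f_j$, starting from $t_1=d_0=0$.

In a row step, $V$ meets the space of the last $w$ coordinates in dimension at most $d_{j-1}\le w-\nu$. So all row steps are open, and $t_j$ exceeds $t_{j-1}$ by at most the number of failures among them.

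If all column steps are open, then likewise $d_j\le d_{j-1}+f_j-f_{j-1}$. Otherwise the column space of $A_j$ meets the space of the last $w$ coordinates in dimension greater than $w-\nu$. Then $\mathrm{rank}\,A_j>\mathrm{rank}\,E_j+w-\nu$, so $d_j<t_j+\nu$. This completes the induction.

The final matrix has corank at most $\nu+1\le w$ modulo every prime, so its cokernel is generated by $w$ elements. □

**Lemma 12.** *If $\log^6n\le k\le n/\log^4n$, then with high probability $R(S)\ge n\sqrt k/\log^{11}n$.*

*Proof.* **The face.** Let $m$ be the largest multiple of $w$ not exceeding $n/\log^3n$. Put $J=2\lceil\log n\rceil$, $K=2^{J/2}$ and $f=J+4w$. We use a face with $m$ *ordinary* coordinates and the $O(\log n)$ *auxiliary* coordinates
$$z_1,\dots,z_f,\qquad g_0,g_0',\dots,g_J,g_J'.$$
Let $\lambda$ be the largest integer such that at most $1/p$ vertices of this face have weight at most $\Lambda=\lambda+J+2w$. Then $k/(2\log n)\le\lambda\le k=o(m)$. The number of vertices of weight at most $\Lambda+1$ is at most $2^{O(\log^2n)}\binom m\lambda$, so
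$$p\binom m\lambda\ge2^{-O(\log^2n)}. \tag{7}$$

**The matrix.** Let $A_0$ have $m$ independent rows, uniform among the vectors of weight $\lambda$ in $\{0,1\}^m$. The second moment matrix $\Sigma$ of a row has eigenvalues $\lambda^2/m$ and $\lambda(m-\lambda)/(m(m-1))$, both at least $\lambda/(2m)$. So
$$\mathbb E(\det A_0)^2=m!\det\Sigma\ge(\lambda/2e)^m.$$
By Hadamard's inequality $(\det A_0)^2\le\lambda^m$. Hence at least a fraction $6^{-m}$ of these matrices have $(\det A_0)^2\ge(\lambda/6)^m$. Fix one of them.

Let $W\in\{0,1\}^m$ be a fixed row vector of weight $\Lambda-3$. Since $A_0\mathbf 1=\lambda\mathbf 1$,
$$|\det(A_0-\mathbf 1W)|=\Big|1-\frac{\Lambda-3}{\lambda}\Big|\,|\det A_0|\ge|\det A_0|/\lambda .$$
Apply Lemma 11 to $A_0-\mathbf 1W$, allowing the band entries of $A_0$ to be 0 or 1. We obtain $Y=A-\mathbf 1W$, where $A$ is a 0/1 matrix that agrees with $A_0$ outside the band. The group $G=\mathbb Z^m/Y\mathbb Z^m$ is generated by $w$ elements, and
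$$|G|^{1/m}=\Omega(\sqrt\lambda/\log^2n)\to\infty. \tag{8}$$

**The points.** Choose a uniformly random matrix $B\in\{0,1\}^{m\times J}$. The set $T$ has two kinds of points, all of weight $\Lambda$.

* The $i$-th *ordinary point*, for $1\le i\le m$, has row $i$ of $A$ on the ordinary coordinates and row $i$ of $B$ on $g_1,\dots,g_J$. Its weight is filled up to $\Lambda$ with an initial segment of $z_1,\dots,z_f$.
* An *auxiliary point* is $W$ together with a triple. We use all triples of the $z_i$, and the triples $\{g_j,g_j',g_{j+1}\}$ and $\{g_j,g_j',g_{j+1}'\}$ for $0\le j<J$. There are $\Gamma=O(\log^3n)$ such points.

Define $y$ by giving coefficient $1/(2m)$ to each ordinary point and $1/(2\Gamma)$ to each auxiliary point. Let $U=\{u\}$ with $u=e_{g_J}-e_{z_1}$. The numbers $b_i=\sum_jB_{ij}(-2)^{j-1}$ are independent, and each is uniform on $K^2$ consecutive integers.

As before, we name the auxiliary entries of a vector $v$ after their coordinates. We write $\bar v$ for its ordinary part. The form with $z_i=0$, $g_j=g_j'=(-2)^{j-1}$ and $\bar v=-Y^{-1}b$ is constant on $T$ and nonzero on $u$. So $y+\varepsilon u\notin\mathrm{conv}(T)$ for all $\varepsilon>0$.

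**Vectors with small deficits.** Let $v$ be integral with $N(v)<r$. Subtract a multiple of $\mathbf 1$ so that $z_1=0$ and $vu=g_J$. The ordinary deficits sum to at most $2rm$, and each auxiliary deficit is at most $\Delta=2r\Gamma$.

Comparing auxiliary points gives $|z_i|\le\Delta$ for all $i$, and $|g_j-g_j'|\le\Delta$ for $j\ge1$. It follows that each of our triples has value at most $3\Delta$ in absolute value, and that $|\max_Tvx-W\bar v|\le3\Delta$. Hence $|2g_j+g_{j+1}|\le4\Delta$ for $1\le j<J$.

Put $\xi=g_J/(-2)^{J-1}$. Downward induction gives $|g_j-(-2)^{j-1}\xi|\le4\Delta$ for $1\le j\le J$. Substituting into the ordinary points, we get
$$\|Y\bar v+\xi b\|_1\le\sigma m,\qquad \sigma=2r+(3+f+4J)\Delta=O(r\log^4n). \tag{9}$$
By (8) we can choose $r=\Theta(\sqrt\lambda/\log^6n)$ so that $70(\sigma+2)\le|G|^{1/m}$.

**The choice of $B$.** Let $H_0=K^2$ and $H=2^{m/(w+1)}$, and fix an integer value $g_J\in[H_0,H]$. We bound the probability that (9) holds for some $\bar v\in\mathbb Z^m$.

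By Dirichlet's theorem there are integers $q\in[1,K]$ and $a$ with $|q\xi-a|\le1/K$. Here $1\le|a|\le H$. The range of each $b_i$ is covered by $2K$ progressions of difference $q$ and length $K$. So the range of $b$ is covered by $(2K)^m$ sets of the form
$$\{b^0+qb':\ b'\in\{0,\dots,K-1\}^m\}.$$
Within one such set, (9) puts the integer point $Y\bar v+ab'$ within $\ell_1$-distance $(\sigma+1)m$ of $-\xi b^0$. By a volume bound, this leaves at most $(2e(\sigma+2))^m$ possibilities for the class of $ab'$ in $G$. Each of them leaves at most $|a|^w\le H^w$ possibilities for the class of $b'$, because $G$ is generated by $w$ elements. Finally, each class contains at most $(K+2m)^m/|G|\le(3K)^m/|G|$ vectors $b'$, because the fundamental cell $Y[0,1)^m$ lies in $[-m,m]^m$.

Dividing by $K^{2m}$ and summing over $g_J$, we obtain a total probability of at most
$$H^{w+1}\frac{(12e(\sigma+2))^m}{|G|}=\frac{(24e(\sigma+2))^m}{|G|}<1.$$
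So we can fix $B$ such that $N(v)\ge r$ whenever $H_0\le vu\le H$.

Suppose that the points of $S$ in the face with weight at most $\Lambda$ are exactly those of $T$. Then $y+\varepsilon u\notin\mathrm{conv}(S)$, since this point has coordinate sum $\Lambda$. Lemma 4 gives rank $\Omega(rm/\log n)$, which is at least $n\sqrt k/\log^{11}n$.

**Occurrence.** The set $T$ determines $A_0$ up to the order of the rows and the entries of the band. So we have constructed at least $\binom m\lambda^m2^{-O(m\log n)}$ distinct sets $T$. The corresponding events are disjoint, and each has probability at least $p^{m+\Gamma}(1-p)^{1/p}\ge p^{m+\Gamma}/4$. By (7), one of them occurs on a given face with probability at least
$$2^{-O(m\log^2n+k\log^3n)}=2^{-o(n)}.$$
There are $2^{n-o(n)}$ disjoint faces, which completes the proof. □

At still lower densities we use faces that contain only a linear number of points of $S$. We need the following theorem of Rudelson and Vershynin [15, Theorem 3.3]. For a unit vector $x\in\mathbb R^m$, $\alpha>0$ and $0<\gamma<1$, let
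$$D(x)=\inf\{\theta>0:\ \mathrm{dist}_2(\theta x,\mathbb Z^m)<\min(\gamma\theta,\alpha)\}.$$
If $a$ is uniform in $\{\pm1\}^m$, then for all $\beta\in\mathbb R$ and $t\ge1/D(x)$,
$$\Pr[\,|ax-\beta|\le t\,]=O\big(t/\gamma+e^{-\Omega(\alpha^2)}\big). \tag{10}$$
The next lemma is an $\ell_1$ version of their net argument.

**Lemma 13.** *Fix $\eta\in(0,1)$. Take between $m$ and $(2-\eta)m$ independent uniform rows in $\{\pm1\}^m$. Let $\Phi(x)$ be the minimum of $\sum_{a\in T}|ax-\beta|$ over all $\beta\in\mathbb R$ and all sets $T$ of $m$ rows. There are $\mu,\zeta>0$, depending only on $\eta$, such that with probability $1-o(1)$,*
$$\Phi(v)>\mu m^{3/2}\qquad\text{for all }v\in\mathbb Z^m\text{ with }\sqrt m\le\|v\|_2\le e^{\zeta m}.$$

*Proof.* The matrix of the rows has operator norm $O(\sqrt m)$ with probability $1-o(1)$. On this event $\Phi$ is $C_0m$-Lipschitz for a constant $C_0\ge1$. An optimal $\beta$ is a median, so we may take $\beta=a_0x$ for a row $a_0\in T$.

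There is a constant $c_0>0$ such that $\Pr[|ax-\beta|\le c_0]\le1/2$ for all unit vectors $x$ and all $\beta$. If some $|x_i|>c_0$, this follows by flipping $a_i$. Otherwise it follows from the Berry-Esseen theorem.

If $\Phi(x)\le c_1m$ with $c_1\le c_0\eta/4$, then at least $(1-\eta/4)m-1$ other rows satisfy $|ax-a_0x|\le c_0$. For a given $a_0$, the expected number of such rows is at most $(1-\eta/2)m$. By Hoeffding's inequality, for a small enough $c_1>0$,
$$\Pr[\Phi(x)\le c_1m]\le e^{-c_1m}\qquad\text{for every unit vector }x. \tag{11}$$

Put $\gamma=c_1/(4C_0)$ and $\alpha=\mu\sqrt m$, where $\mu\le c_1/4$ is chosen below. Choose $c_2>0$ so that at most $e^{c_1m/2}$ integer vectors have norm at most $2c_2\sqrt m$.

Suppose that $v$ violates the conclusion. Let $x=v/\|v\|_2$ and $D=D(x)$, so that $1/2\le D\le\|v\|_2$. Some $z\in\mathbb Z^m$ satisfies $\|Dx-z\|_2\le\min(\gamma D,\alpha)$. In particular $D/2\le\|z\|_2\le2D$.

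If $D\le c_2\sqrt m$, then $\Phi(z)\le(\mu+C_0\gamma)mD\le c_1m\|z\|_2$. By (11), the probability that such a $z$ exists is $o(1)$.

Otherwise $D\in[D_0,2D_0)$ for one of $O(m)$ values $D_0=2^ic_2\sqrt m\le e^{\zeta m}$. There are at most $(CD_0/\sqrt m)^m$ candidates for $z$. Here and below, $C$ denotes constants that do not depend on $\mu$. For each candidate fix in advance a unit vector $x_z$, if one exists, with $D(x_z)\in[D_0,2D_0)$ and $\|D(x_z)x_z-z\|_2\le\alpha$. The Lipschitz bound gives
$$\Phi(x_z)\le tm,\qquad t=3C_0\mu\sqrt m/D_0 .$$
We have $t\ge1/D_0$. If $\zeta$ is small in terms of $\mu$, then $t$ also exceeds the exponential term in (10). Integrating (10) then gives $\mathbb E\exp(-|ax_z-\beta|/t)\le Ct$ for every $\beta$.

Condition on $a_0$, apply Markov's inequality to the product over the other rows of $T$, and sum over $T$ and $a_0$. This gives $\Pr[\Phi(x_z)\le tm]\le m(4e)^m(Ct)^{m-1}$. The sum over $z$ is at most $D_0(C\mu)^{m-1}$. For small $\mu$ and $\zeta\le1$ this is exponentially small. □

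**Lemma 14.** *Fix $\epsilon\in(0,1)$. If $n/\log^4n\le k\le(1-\epsilon)n$, then with high probability $R(S)=\Omega(k^{3/2})$, with a constant depending on $\epsilon$.*

*Proof.* Let $\eta=\epsilon/2$. The ratio $p2^m/m$ grows by a factor less than 2 when $m$ increases by 1. So it lies in $[1-\eta/2,2-\eta)$ for some $m$ with $k\le m\le k+O(\log n)$.

By Stirling's formula, a face of dimension $m$ contains exactly $\max\{m,\lfloor p2^m\rfloor\}$ points of $S$ with probability at least $e^{-\eta^2m}\ge2^{-\epsilon n/2}$. Given their number, these points are distributed as independent uniform vertices conditioned on being distinct, and that condition has probability $1-o(1)$. There are at least $2^{\epsilon n-O(\log n)}$ disjoint faces. So with high probability the points of some face, written in $\pm1$ coordinates, satisfy the conclusion of Lemma 13.

Work in this face. Let $T$ consist of $m$ of these points lying on a supporting hyperplane of their convex hull. We can use a facet if the hull is full-dimensional, and any hyperplane containing the hull otherwise. Let $y$ be the centroid of $T$, and let $U=\{\pm e_1,\dots,\pm e_m\}$. Then $y+\varepsilon U$ leaves the hull for every $\varepsilon>0$, and $\omega(v)=\|v\|_\infty$. Moreover,
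$$N(v)\ge\frac{\Phi(v)}{2m}\ge\frac{\mu\sqrt m}2\qquad\text{whenever }\sqrt m\le\|v\|_\infty\le\frac{e^{\zeta m}}{\sqrt m}.$$
Applied to multiples of $e_i$, this also shows that no coordinate is constant on $T$. Lemma 4 gives rank $\Omega(m^{3/2})$. □

We can now derive the rank of a random 0/1-polytope.

**Theorem 2.** *Fix $p\in(0,1)$. With high probability $R(S)=\Theta(n^{1/3})$, and the largest absolute entry of a primitive integer facet normal of $\mathrm{conv}(S)$ is $2^{\Theta(n^{1/3})}$. The constants depend on $p$. In particular, both statements hold for a fraction $1-o(1)$ of all subsets of $\{0,1\}^n$.*

*Proof.* By Lemma 8(ii), all holes have $O(n)$ points. Then $\mathrm{conv}(S)$ is full-dimensional, since one side of any hyperplane contains at least a quarter of the vertices. Theorem 1 and Lemmas 1 and 5 give the upper bounds.

Let $L$ be a small constant times $n^{1/3}$, rounded down. Then $p^{4L}(1-p)^{(4L+3)^3}\ge2^{-n/2}$, so with high probability Lemma 7 applies on some face. The facet inequalities of $\mathrm{conv}(S)$ restrict to a description on that face. This gives both lower bounds. The last statement is the case $p=1/2$. □

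**Theorem 3.** *Fix $\epsilon\in(0,1)$, let $2^{-(1-\epsilon)n}\le p\le1/2$, and put*
$$\varphi=\min\Big\{(n/p)^{1/3},\ n\sqrt{\log(1/p)}\Big\}.$$
*Then with high probability*
$$\varphi/\log^{11}n\ \le\ \mathrm{rank}(Q_S)\ \le\ R(S)\ \le\ O(\varphi\log^2n).$$

*Proof.* For $p\ge n^{-3}$, the upper bound follows from Theorem 1 and Lemmas 8(ii) and 9. For smaller $p$ we have $\varphi=n\sqrt k$, and Lemma 9 suffices.

For the lower bound, Lemma 10 gives $\Omega(\varphi/\log^9n)$ when $k\le\log^6n$. Lemma 12 covers $\log^6n\le k\le n/\log^4n$. Lemma 14 gives $\Omega(\varphi/\log^4n)$ in the remaining range. □

### 4.3 Discussion

The *notch* of $S$ is the least $d$ such that every $d$-dimensional face of the cube meets $S$. The *gap* of $S$ is the least bound on the right-hand sides $\delta$ in a description as in Lemma 1. It is proved in [2] that $R(S)\le\text{notch}+\text{gap}-1$, that notch at most 3 implies bounded gap, and that notch at most 7 allows $R(S)=\Omega(n/\log n)$. Whether the gap is bounded for notch 4, 5 and 6 is left open there.

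Lemma 7 shows that it is not. For $d\in\{4,5,6\}$, take $T_L$ together with all vertices of weight at least $d$. Every $d$-dimensional face meets this set, and the face spanned at the origin by the coordinates $g_1,\dots,g_{d-1}$ does not. So the notch is $d$, while the rank is $\Omega(n)$ and the gap is $2^{\Omega(n)}$.

In [10] it is proposed to look for large rank among sets of vertices on a hyperplane. Each of our lower bounds comes from such a set $T$, lying on a single proper face of $\mathrm{conv}(S)$. Theorem 3 shows that for random $S$, in the stated range of densities, this method loses at most a power of $\log n$.

Lemma 9 also explains why random sets fall short of the quadratic worst case. In the examples of [14], exponentially many feasible vertices lie on the critical hyperplane. For a random set, only polynomially many lie close to the hyperplane of any valid reduced inequality, and one rounding can be made accurate on all of them.

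## 5 Conclusion

We have determined the largest rank of a relaxation in the cube up to a constant factor for almost all 0/1-polytopes, and up to a power of $\log n$ for random sets of density between $2^{-(1-\epsilon)n}$ and $1/2$. We have not determined the correct power of the logarithm when $p\to0$. For random sets of $2^{o(n)}$ points, Lemma 9 still gives an upper bound, but we have not proved a matching lower bound.
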